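# The Minimax Cost of Conformal Counterfactual Coverage under Networked Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that the treatment of each of $N$ units can affect up to $d$ others. Interference-adjusted weighted conformal prediction then protects its coverage with a correction of order $d/N$, which it pays even if the scores turn out to be unaffected. We determine how much of this cost is unavoidable. We consider all procedures with finite-sample marginal coverage under arbitrary interference on a known network. For $d\le cN/\log N$, their minimax excess length in regular interference-free models is of order

$$
\frac1N+\Big(\frac dN\Big)^{4/3}\Big(\delta+\frac1{\sqrt d}\Big),
$$

where $\delta$ is the conditional-coverage error of the oracle interval. For larger $d$, a further term $e^{-\Theta(N/d)}$ appears. With i.i.d. scores, protection against interference therefore leaves the rate $1/N$ unchanged exactly up to $d\asymp N^{2/5}$. The upper bound is attained by a procedure that measures its own coverage error on the treated units and repays it through a randomized level. The lower bound holds for every procedure, conformal or not.

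## 1 Introduction

### 1.1 Motivation

An analyst often knows who could influence whom, but not whether the influence is present or how it acts. Spillovers may be absent, or an exposure-aware predictor may already have removed them from the residuals. The analyst would like prediction sets for individual treatment effects (ITEs) that are short in these favorable cases and valid in all others.

Weighted conformal prediction (WCP) does not meet the second requirement. Zecchin and Simeone (2026) showed that it can undercover under interference. Their remedy, interference-adjusted WCP (IA-WCP), assigns the least favorable value to every calibration score that the test unit could affect. If there are about $d$ such scores, the set grows by order $d/N$, whatever the actual interference. Their sharper variant, IA-WCP+, needs a known bound on how far the scores can move.

Zecchin and Simeone also give an example, at miscoverage level $1/N$, in which their correction is tight. This leaves open whether a different procedure can pay less at a fixed level without further assumptions. We show that one can, and we find the smallest possible cost.

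### 1.2 Related Work

WCP is due to Tibshirani et al. (2019) and was applied to counterfactuals by Lei and Candès (2021). We use the model and the transductive guarantee of Zecchin and Simeone (2026). Corrections of first order in the dependent fraction of the sample also occur elsewhere. With $K$ calibration groups and no ties, hierarchical conformal prediction overcovers by at most $2/(K+1)$ (Lee et al., 2023). For time series, Barber and Pananjady (2025) give matching bounds on the coverage loss of split conformal prediction. These results concern particular methods. Minimax results under interference are available for the estimation of average effects (Kandiros et al., 2026; Karwa and Airoldi, 2026). We know of none for the length of counterfactual prediction sets under interference.

Several of our tools have precedents. Gibbs et al. (2025) use leave-one-out coverage to tune quantile regression. Yu et al. (2026) exclude neighborhoods in cross-fitting to obtain unbiased effect estimates. The covariance identity in Lemma 2 is of the kind used by Sävje et al. (2021). Our lower bound places a prior on outcome functions, as do Kandiros et al. (2026), and uses a parity device familiar from hat-guessing games (Butler et al., 2008).

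### 1.3 Contributions

- We introduce *audited WCP*, which has the same coverage guarantee as IA-WCP when $d$ is at most a small multiple of $N$. With one choice of its tuning parameter, it overcovers by $O((d/N)^{4/3})$ under every interference mechanism (Theorem 1).
- We bound its excess length in interference-free models (Theorem 2).
- We prove a matching lower bound for all valid procedures (Theorem 3).

For $d\le cN/\log N$, the resulting rates are as follows.

| Procedure | Largest $d$ compatible with excess length $O(1/N)$ | Excess length for larger $d$ |
|---|---|---|
| IA-WCP | $O(1)$ | at least order $d/N$ |
| Optimal, $\delta=1$ | order $N^{1/4}$ | order $(d/N)^{4/3}$ |
| Optimal, $\delta=0$ | order $N^{2/5}$ | order $d^{5/6}N^{-4/3}$ |

## 2 Setting

There are $N\ge2$ units with i.i.d. covariates $X_i\sim P_X$, binary treatments $T_i$, exposures $E_i$, and potential outcomes $(Y_i(0),Y_i(1))$. We observe $(X_i,T_i,E_i,Y_i(T_i))$ for every unit. The set of treated units is $\mathcal I_1$.

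**Assumption 1 (Assignment).** Given $X_{1:N}$, the treatments are independent and $T_i\sim\mathrm{Bernoulli}(\pi(X_i))$. The propensity $\pi$ is known and takes values in $[\underline\pi,1-\underline\pi]$, where $\underline\pi>0$.

**Assumption 2 (Network).** A known permutation-equivariant rule maps $X_{1:N}$ to neighborhoods $\mathcal N_i\subseteq\{1,\dots,N\}\setminus\{i\}$, which may be directed. Each set $\mathcal O_i=\{j:i\in\mathcal N_j\}$ has at most $d$ elements, where $1\le d<N$.

**Assumption 3 (Exposures and outcomes).** Given all covariates and treatments, the triples $(E_i,Y_i(0),Y_i(1))$ are independent across units. A common kernel generates $E_i$ from $X_i$ and the multiset $\mathcal L_i$ of pairs $(X_j,T_j)$ with $j\in\mathcal N_i$. A second common kernel generates the potential outcomes from $(X_i,E_i)$.

We call $P_X$, $\pi$ and the neighborhood rule the *design*, and we call the two kernels the *mechanism*. Fix $\alpha\in(0,1/2)$. Positive constants $c$ and $C$, and those implicit in $\lesssim$, depend only on $\alpha$ and $\underline\pi$.

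### 2.1 Problem Formulation

Let $I$ be a uniformly chosen unit. A procedure maps the data, and possibly independent random numbers, to measurable sets $\Gamma_i$. It is *valid* for a design if

$$
\Pr[Y_I(1)\notin\Gamma_I\mid T_I=0]\le\alpha\qquad\text{for every mechanism.}\tag{1}
$$

The ITE set $\Gamma_I-Y_I(0)$ has the same coverage and length. Treated test units are handled by exchanging the two arms.

To measure efficiency, we take outcomes in $[0,1]$ and the score $S(x,e,y)=y$. One may think of $Y_i(1)$ as an absolute residual. For $\delta\in[0,1]$, the benchmark class $\mathcal B_\delta$ consists of mechanisms in which $Y(0)=0$ and the law of $Y(1)$ given $(X,E)=(x,e)$ does not depend on $e$. Its distribution function $F_x$ and density $f_x$ must satisfy the following conditions, where $q$ solves $\mathbb E[F_X(q)\mid T=0]=1-\alpha$.

1. The density is continuously differentiable on $[0,1]$, with $f_x\ge1/4$ and $-2\le f_x'\le-1/2$.
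2. The value $\lambda=f_x(q)$ does not depend on $x$.
3. For every $x$, $|F_x(q)-(1-\alpha)|\le\delta$.

The first condition implies $f_x\le2$. The first two make $[0,q]$ a level set of every conditional density, so it is the shortest set with coverage $1-\alpha$. The third measures how far this oracle interval is from conditional coverage. Outcomes that are independent of the covariates have $\delta=0$.

The *minimax excess length* is

$$
\mathcal R(N,d,\delta)=\sup_{\text{designs}}\ \inf_{\text{valid }\Gamma}\ \sup_{P\in\mathcal B_\delta}\Big\{\mathbb E_P\big[|\Gamma_I|\,\big|\,T_I=0\big]-q_P\Big\},
$$

where $|\cdot|$ is Lebesgue measure and $q_P$ is the oracle endpoint under $P$. Length is thus evaluated on the benchmark class, while coverage is required under all mechanisms.

## 3 Audited Weighted Conformal Prediction

For a fixed score $S$, write $V_i(y)=S(X_i,E_i,y)$ and $V_i=V_i(Y_i(1))$. Set

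$$
\pi_i=\pi(X_i),\qquad W_i=\frac{1-\pi_i}{\pi_i},\qquad n_0=\sum_{i=1}^N(1-\pi_i).
$$

### 3.1 Interference-Adjusted WCP

Let $\mathcal H_I=\mathcal O_I\cap\mathcal I_1$. IA-WCP excludes a candidate $y$ exactly when

$$
W_I+\sum_{j\in\mathcal H_I}W_j+\sum_{j\in\mathcal I_1\setminus\mathcal H_I}W_j\mathbf 1\{V_j\ge V_I(y)\}\le\alpha\Big(W_I+\sum_{j\in\mathcal I_1}W_j\Big).\tag{2}
$$

**Proposition 1.** *Let $\pi\equiv1/2$, and consider a benchmark mechanism in which $f_x$ does not depend on $x$. The excess length of IA-WCP is at least $\alpha\,\mathbb E[|\mathcal H_I|\mid T_I=0]/(2N)$.*

*Proof.* See Appendix C.1. ∎

This bound has order $d/N$ whenever a typical unit can affect order $d$ others.

### 3.2 Audited WCP

We break ties by attaching an independent uniform number to each unit. Our starting point deletes the affected units from the calibration sample. For every unit $i$, treated or not, let $\mathcal C_i=\mathcal I_1\setminus(\mathcal O_i\cup\{i\})$ and

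$$
p_{i,y}=\frac{\sum_{j\in\mathcal C_i}W_j\mathbf 1\{V_j\ge V_i(y)\}}{\sum_{j\in\mathcal C_i}W_j},\qquad p_i=p_{i,Y_i(1)},
$$

with $0/0=0$. These need not be valid $p$-values. They are observed for the treated units, however, so we can compute the *audit statistic*

$$
D=\sum_{i\in\mathcal I_1}W_i\big(\mathbf 1\{p_i\le\alpha\}-\alpha\big).
$$

Choose $\sigma\in[1,2d]$, which represents the anticipated size of $D$. Put $h=(d/N)^{1/3}$, and let $\bar D$ be $D$ clipped to $[-\sigma/h,\sigma/h]$. For a sufficiently large constant $C_0$, define

$$
\beta=C_0\big(h\sigma+d\,e^{-N/(C_0d)}\big),\qquad \Lambda=\bar D+\frac{h\bar D^2}{\sigma}+\beta .
$$

Draw the level

$$
\hat\alpha=\begin{cases}
\alpha-h\,\mathrm{sgn}(\Lambda)&\text{with probability }|\Lambda|/(hn_0),\\
\alpha/2&\text{with probability }4(D-\bar D)_+/(\alpha n_0),\\
\alpha&\text{otherwise.}
\end{cases}\tag{3}
$$

Audited WCP returns $\Gamma_i=\{y:p_{i,y}>\hat\alpha\}$.

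**Theorem 1.** *There are constants $C_0$ and $c_0$ for which the following holds under Assumptions 1–3. If $d\le c_0N$, then (3) is well defined, and audited WCP satisfies (1) for every score and every $\sigma\in[1,2d]$. With $\sigma=d$, every mechanism satisfies*

$$
\alpha-C(d/N)^{4/3}\le\Pr[Y_I(1)\notin\Gamma_I\mid T_I=0]\le\alpha .
$$

*Proof.* See Appendix A. ∎

The construction has the following rationale. The value $p_i$ does not depend on $T_i$. Consequently, $D$ is an unbiased estimate of the excess number of uncovered controls at level $\alpha$. Moving the level by $h$ changes the status of about $hn_0$ controls, so a move made with probability $|D|/(hn_0)$ repays this excess on average.

Two costs remain. Curvature of the length contributes about $h|D|/N$. In addition, the number of controls whose status changes has a relative error of order $\sqrt{d/(hN)}$. This error is unobserved and may be correlated with $D$, and the last two terms of $\Lambda$ protect against it. The two costs balance at $h=(d/N)^{1/3}$.

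### 3.3 Excess Length

The audit statistic is always $O(d)$. In the benchmark class, its root mean square is only $O(\sqrt d+\delta d)$.

**Theorem 2.** *For all $1\le d<N$ and $\delta\in[0,1]$,*

$$
\mathcal R(N,d,\delta)\le C\Big[\frac1N+\Big(\frac dN\Big)^{4/3}\Big(\delta+\frac1{\sqrt d}\Big)+e^{-cN/d}\Big].
$$

*For $d\le c_0N$, audited WCP with $\sigma=\sqrt d+\delta d$ attains this bound on every design.*

*Proof.* See Appendix B. ∎

A wrong guess of $\delta$ can increase the length, but it does not affect validity.

## 4 A Lower Bound for All Valid Procedures

**Theorem 3.** *For all $1\le d<N$ and $\delta\in[0,1]$,*

$$
\mathcal R(N,d,\delta)\ge c\Big[\frac1N+\Big(\frac dN\Big)^{4/3}\Big(\delta+\frac1{\sqrt d}\Big)+e^{-CN/d}\Big].
$$

*For $\delta=0$, the bound holds at a single i.i.d. outcome law, which the procedure may know in advance.*

*Proof.* See Appendix C. ∎

The exponential terms are negligible for $d\le cN/\log N$, so Theorems 2 and 3 then agree up to constants. For fixed $\delta>0$, they agree for all $d$, with constants depending also on $\delta$.

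The proof uses $K\asymp N/d$ ordinary groups with interference inside each group. One further group consists of *hubs*, whose outcomes may depend on everyone. Each ordinary outcome is a random function of the set of the unit's treated peers. Different treated units have different sets of treated peers, so the observed outcomes are exactly i.i.d. All controls in a group have the same treated peers, so they share one hidden outcome.

The hubs can compute these $K$ hidden outcomes. They shift their own outcome law upward when few of the hidden outcomes lie within about $K^{-1/3}$ of $q$, and downward otherwise. The average shift is upward and costs coverage. Yet the average shift is zero conditionally on any given hidden outcome lying in that window. Reacting to the hubs by changing the prediction set inside the window therefore recovers nothing, while changes outside the window cost length. A parity device prevents the hubs' own prediction sets from making up the loss.

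## 5 Conclusion

The $d/N$ cost of IA-WCP can be reduced by a polynomial factor without restricting the interference mechanism. Theorems 2 and 3 identify how far the reduction can go, including the degrees $N^{1/4}$ and $N^{2/5}$ at which interference begins to affect the rate.

The results are transductive, and we have not optimized the constants of audited WCP. The constant in the exponent of the dense-network term is not determined. The lower bound is a worst case over networks of out-degree at most $d$, and it uses hubs of large in-degree. Particular networks may allow a smaller cost.

## References

Barber, R. F. and Pananjady, A. (2025). Predictive inference for time series: why is split conformal effective despite temporal dependence? arXiv:2510.02471.

Butler, S., Hajiaghayi, M. T., Kleinberg, R. D., and Leighton, T. (2008). Hat guessing games. *SIAM Journal on Discrete Mathematics*, 22.

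Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20.

Gibbs, I., Cherian, J. J., and Candès, E. J. (2025). Correcting the coverage bias of quantile regression. arXiv:2511.00820.

Kandiros, V., Harshaw, C., and Sävje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.

Karwa, V. and Airoldi, E. M. (2026). Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.

Lee, Y., Barber, R. F., and Willett, R. (2023). Distribution-free inference with hierarchical data. arXiv:2306.06342.

Lei, L. and Candès, E. J. (2021). Conformal inference of counterfactuals and individual treatment effects. *Journal of the Royal Statistical Society, Series B*, 83.

Sävje, F., Aronow, P. M., and Hudgens, M. G. (2021). Average treatment effects in the presence of unknown interference. *Annals of Statistics*, 49.

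Tibshirani, R. J., Barber, R. F., Candès, E. J., and Ramdas, A. (2019). Conformal prediction under covariate shift. *Advances in Neural Information Processing Systems*, 32.

Yu, H., Zhao, A., and Liu, H. (2026). Unbiased treatment effect estimation under network interference via neighborhood-excluded cross-fitting. arXiv:2609.23284.

Zecchin, M. and Simeone, O. (2026). Conformal individual treatment effect estimation under networked interference. arXiv:2609.15254.

## Appendix A. Proof of Audited WCP Validity

We first relate the controls to the treated units. We then bound the number of controls affected by a change of level, and conclude. Until the end of the appendix, we condition on $X_{1:N}$.

By Assumption 3, we may represent each tie-broken score $V_j$ as a function of $(T_k)_{k\in\mathcal N_j}$ and a private random variable. The private variables are independent of each other and of the treatments. Let $w=(1-\underline\pi)/\underline\pi$, so that $1/w\le W_i\le w$. Let $\bar W=\sum_iT_iW_i$, which has mean $n_0\ge\underline\pi N$. For $a\in[0,1]$, define

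$$
r_i(a)=\sum_{j\in\mathcal C_i}W_j(\mathbf 1\{V_j\ge V_i\}-a),\qquad
\bar r_i(a)=\sum_{j\in\mathcal I_1}W_j(\mathbf 1\{V_j\ge V_i\}-a).
$$

Then $p_i\le a$ if and only if $r_i(a)\le0$, and $|r_i(a)-\bar r_i(a)|\le2dw$.

For treated $i$, the numbers $\bar r_i(a)+a\bar W$ are the partial sums of the weights in decreasing order of score. They are therefore at least $1/w$ apart, and for every real $z$,

$$
\Big|\sum_{i\in\mathcal I_1}W_i\mathbf 1\{\bar r_i(a)\le z\}-a\bar W\Big|\le|z|+w.\tag{4}
$$

### A.1 The audit identity

Let $M(a)=\sum_i(1-T_i)\mathbf 1\{p_i\le a\}$ be the number of uncovered controls at level $a$.

**Lemma 1.** *For fixed $a$,*

$$
\mathbb EM(a)=\mathbb E\sum_iT_iW_i\mathbf 1\{p_i\le a\},\qquad
\Big|\sum_iT_iW_i\mathbf 1\{p_i\le a\}-a\bar W\Big|\le3dw .
$$

*In particular, $\mathbb EM(\alpha)=\alpha n_0+\mathbb ED$ and $|D|\le3dw$.*

*Proof.* The set $\mathcal C_i$, the scores in it, and $V_i$ do not depend on $T_i$. Thus $p_i$ is independent of $T_i$, and the identity follows from $\mathbb E[1-T_i]=\mathbb E[T_iW_i]$. For the inequality, apply (4) with $z=\pm2dw$. ∎

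### A.2 Controls affected by a change of level

**Lemma 2.** *For $0\le a\le1-h$,*

$$
\mathbb E\Big(\frac{M(a+h)-M(a)}{hn_0}-1\Big)^2\lesssim h^2 .
$$

*Proof.* Put $g_i=\mathbf 1\{a<p_i\le a+h\}$ and $\chi_i=1-T_i-T_iW_i$. By Lemma 1,

$$
M(a+h)-M(a)-hn_0=\sum_i\chi_ig_i+h(\bar W-n_0)+O(d),
$$

and $\sum_i\mathbb Eg_i\lesssim hN+d\lesssim hN$. Since $d=h^3N$, the last two terms of the display have second moment $O(h^2N+d^2)=O(dhN)$. As $dhN=h^4N^2$, it suffices to prove that $\mathbb E(\sum_i\chi_ig_i)^2\lesssim dhN$.

The diagonal terms sum to $O(hN)$. Let $\partial_jg$ denote the value of $g$ at $T_j=1$ minus its value at $T_j=0$. Since $g_i$ does not depend on $T_i$, integrating over $T_i$ and $T_j$ gives

$$
\mathbb E[\chi_i\chi_jg_ig_j]=(1-\pi_i)(1-\pi_j)\,\mathbb E[\partial_jg_i\,\partial_ig_j],\qquad i\ne j .
$$

Suppose first that $i\in\mathcal O_j$. We use $|\partial_jg_i|\le1$ and $\mathbb E|\partial_ig_j|\le\mathbb Eg_j/\underline\pi$. Each $j$ has at most $d$ such indices $i$, so these pairs contribute $O(dhN)$. The same holds for the pairs with $j\in\mathcal O_i$.

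Now suppose that neither unit affects the other. Changing $T_j$ leaves $V_i$ fixed and changes $r_i$ by at most $2dw$ at any level. Let $\mathcal A$ be the set of treated units $k$ with

$$
\min\{|\bar r_k(a)|,\,|\bar r_k(a+h)|\}\le4dw .
$$

Separation of the partial sums gives $|\mathcal A|\lesssim d$. If $T_i=T_j=1$ and $\partial_jg_i\,\partial_ig_j\ne0$, then both $i$ and $j$ belong to $\mathcal A$. The product does not depend on $(T_i,T_j)$, so

$$
\mathbb E|\partial_jg_i\,\partial_ig_j|\le\underline\pi^{-2}\Pr[i,j\in\mathcal A].
$$

These pairs contribute $O(\mathbb E|\mathcal A|^2)=O(d^2)$, which is $O(dhN)$. ∎

**Lemma 3.** *If $d/N$ is sufficiently small, then*

$$
\Pr[M(\alpha)-M(\alpha/2)<\alpha n_0/4]\le Ce^{-cN/d}.
$$

*Proof.* The tie-broken scores have no atoms. Choose thresholds $v_1>v_2$ at which $\sum_i(1-\pi_i)\Pr[V_i\ge v]$ equals $0.6\alpha n_0$ and $0.9\alpha n_0$, respectively. The four sums

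$$
\bar W,\quad\sum_jT_jW_j\mathbf 1\{V_j\ge v_1\},\quad\sum_jT_jW_j\mathbf 1\{V_j\ge v_2\},\quad\sum_j(1-T_j)\mathbf 1\{v_2\le V_j<v_1\}
$$

have means $n_0$, $0.6\alpha n_0$, $0.9\alpha n_0$ and $0.3\alpha n_0$.

We use the following inequality of Finner (1992). If $G_1,\dots,G_N$ are nonnegative functions of independent variables, and each variable enters at most $k$ of the functions, then $\mathbb E\prod_jG_j\le\prod_j(\mathbb EG_j^k)^{1/k}$. Here $k=d+1$. Together with Hoeffding's lemma, this bounds the moment generating function at $u$ of each centered sum by $\exp\{N(d+1)w^2u^2/8\}$. Hence all four sums are within $0.01\alpha n_0$ of their means, except with probability $Ce^{-cN/d}$.

On this event, at least $0.29\alpha n_0$ controls have $v_2\le V_i<v_1$. Each of them satisfies $\bar r_i(\alpha)\le-0.08\alpha n_0$ and $\bar r_i(\alpha/2)\ge0.08\alpha n_0$. If $2dw<0.08\alpha n_0$, each therefore has $\alpha/2<p_i\le\alpha$. ∎

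### A.3 Proof of Theorem 1

We choose $C_0$ first and $c_0$ afterwards. Clipping gives $|\Lambda|\le2|\bar D|+\beta\lesssim d$. The first two probabilities in (3) are thus $O(h^2)$. For small $c_0$, they sum to at most one and all levels lie in $(0,1)$.

Define $\varepsilon$ by

$$
hn_0(1+\varepsilon)=\begin{cases}M(\alpha)-M(\alpha-h),&\Lambda>0,\\ M(\alpha+h)-M(\alpha),&\Lambda\le0.\end{cases}
$$

Applying Lemma 2 to both windows gives $\mathbb E\varepsilon^2\le C_1h^2$, where $C_1$ does not depend on $C_0$. Let $\Theta=4[M(\alpha)-M(\alpha/2)]/(\alpha n_0)$, which lies in $[0,C]$. Averaging over (3) and using Lemma 1,

$$
\mathbb EM(\hat\alpha)-\alpha n_0=\mathbb E\big[D-\bar D-\Theta(D-\bar D)_+\big]-\frac h\sigma\mathbb E\bar D^2-\beta-\mathbb E[\Lambda\varepsilon].\tag{5}
$$

We have $2|\bar D\varepsilon|\le h\bar D^2/\sigma+\sigma\varepsilon^2/h$. For small $c_0$ we also have $\mathbb E|\varepsilon|\le1/2$. Therefore

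$$
\mathbb E|\Lambda\varepsilon|\le\frac h\sigma\mathbb E\bar D^2+C_1h\sigma+\frac\beta2.\tag{6}
$$

The first expectation on the right of (5) is at most $3dw\Pr[\Theta<1]$. By Lemma 3 and (6), the right side of (5) is at most

$$
Cd\,e^{-cN/d}+C_1h\sigma-\beta/2 .
$$

This is nonpositive for large $C_0$, so $\mathbb EM(\hat\alpha)\le\alpha n_0$.

For the reverse bound, note that $|D-\bar D|\le hD^2/(4\sigma)$ and $2|D|\le\sigma+D^2/\sigma$. Equations (5), (6) and (3) then give

$$
\frac{\alpha n_0-\mathbb EM(\hat\alpha)}N+\mathbb E(\hat\alpha-\alpha)^2\lesssim\frac1N\Big(\frac h\sigma\mathbb ED^2+\beta\Big).\tag{7}
$$

Finally, average over the covariates. The probability in (1) equals $\mathbb EM(\hat\alpha)/\mathbb En_0$, which proves validity. For $\sigma=d$, the right side of (7) is $O(hd/N)=O((d/N)^{4/3})$. ∎

## Appendix B. Proof of the Length Bound

If $d>c_0N$, the set $[0,1]$ satisfies Theorem 2. Assume that $d\le c_0N$, fix a mechanism in $\mathcal B_\delta$, and write $Y_i=Y_i(1)$.

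The event $\mathcal G=\{|\mathcal I_1|\ge\underline\pi N/2\}$ fails with probability at most $e^{-cN}$. For small $c_0$, every $\mathcal C_i$ has at least $\underline\pi N/4$ elements on $\mathcal G$. The set $\{y:p_{i,y}>a\}$ is an interval starting at zero, and we denote its length by $q_i(a)$.

### B.1 Accuracy of the thresholds

**Lemma 4.** *There are random variables $\Delta_i$ with $\mathbb E\Delta_i^2\lesssim N^{-1}+(\delta d/N)^2$ such that, for all $a\in(0,1)$,*

$$
|q_i(a)-q|\le4|a-\alpha|+\Delta_i .
$$

*Proof.* Outside $\mathcal G$, take $\Delta_i=1$. On $\mathcal G$, let

$$
G_i(y)=\frac{\sum_{j\in\mathcal C_i}W_j(1-F_{X_j}(y))}{\sum_{j\in\mathcal C_i}W_j},\qquad\kappa_i=\sup_y|p_{i,y}-G_i(y)|.
$$

Condition on the covariates and treatments. After symmetrization and sorting of the outcomes, the supremum is the maximum of a martingale. Doob's inequality bounds the conditional second moment of $\kappa_i$ by $16\sum W_j^2/(\sum W_j)^2\lesssim1/N$.

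The function $G_i$ is continuous with slope at most $-1/4$, and $|G_i(q_i(a))-a|\le\kappa_i$. We may therefore take $\Delta_i=4\kappa_i+4|G_i(q)-\alpha|$. Restoring the deleted units gives

$$
|G_i(q)-\alpha|\lesssim\frac1N\Big|\sum_{j=1}^NT_jW_j(1-F_{X_j}(q)-\alpha)\Big|+\frac{\delta d}N .
$$

Unconditionally, the summands are bounded and i.i.d. They are centered by the definition of $q$, and the moment bound follows. ∎

### B.2 Size of the audit statistic

**Lemma 5.** $\mathbb ED^2\lesssim d+\delta^2d^2$.

*Proof.* The complement of $\mathcal G$ contributes $O(1)$. Condition on covariates and treatments in $\mathcal G$, and evaluate $r_i$ and $\bar r_i$ at level $\alpha$. Let $\mathcal E$ be the set of treated units for which exactly one of $r_i$ and $\bar r_i$ is positive. By (4), $|D|\le w(|\mathcal E|+1)$. The numbers $\bar r_i$ are $1/w$ apart, so

$$
D^2\lesssim1+|\mathcal E|^2\lesssim1+\sum_{i\in\mathcal E}|\bar r_i|.\tag{8}
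$$

Fix a treated unit $i$, and define the nonincreasing functions

$$
r(y)=\sum_{j\in\mathcal C_i}W_j(\mathbf 1\{Y_j\ge y\}-\alpha),\qquad
u(y)=W_i(1-\alpha)+\sum_{j\in\mathcal O_i\cap\mathcal I_1}W_j(\mathbf 1\{Y_j\ge y\}-\alpha).
$$

Then $r_i=r(Y_i)$ and $\bar r_i=r(Y_i)+u(Y_i)$. Put $y'=q_i(\alpha)$, so that $r(y)>0$ exactly when $y\le y'$. Put $B=|u(y')|$.

If $r_i\le0<\bar r_i$, then $Y_i>y'$ and $\bar r_i-r_i\le u(y')\le B$. If $\bar r_i\le0<r_i$, then $Y_i\le y'$ and $r_i-\bar r_i\le-u(y')\le B$. In both cases $|r_i|$ and $|\bar r_i|$ are at most $B$. Thus

$$
|\bar r_i|\,\mathbf 1\{i\in\mathcal E\}\le B\,\mathbf 1\{|r(Y_i)|\le B\}.\tag{9}
$$

Condition further on $y'$, on the unit attaining it, on which units of $\mathcal C_i$ lie above it, and on the outcomes in $\mathcal O_i$. This fixes $B$. Since the weights are bounded above and below, each side of $y'$ contains $n\ge cN-1$ points of $\mathcal C_i$. These points are conditionally independent, with densities at least $1/4$ on their side. Their distances to $y'$ are thus stochastically smaller than uniform variables on $[0,4]$. The $k$th smallest distance on either side has mean at most $4k/(n+1)$. If $k>n$, the same bound holds for the distance to the endpoint of $[0,1]$.

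Take $k=\lfloor wB\rfloor+1$. The set $\{y:|r(y)|\le B\}$ lies between the $k$th points on the two sides, so its expected length is $O((B+1)/N)$. The outcome $Y_i$ is independent of this set and has density at most $2$. The conditional expectation of (9) is therefore $O((B+1)^2/N)$.

Given the covariates and treatments, the outcomes in $\mathcal O_i$ are independent of each other and of $y'$. Also $|1-F_x(y')-\alpha|\le\delta+2|y'-q|$. Taking full expectations and using Lemma 4,

$$
\mathbb E\big[B^2\,T_i\mathbf 1_{\mathcal G}\big]\lesssim d+d^2\big(\delta^2+\mathbb E\Delta_i^2\big)\lesssim d+\delta^2d^2 .
$$

Summing over $i$ in (8) completes the proof. ∎

### B.3 Proof of Theorem 2

Write $\hat q=q_I(\hat\alpha)$. The coverage is $\mathbb E[F_{X_I}(\hat q)\mid T_I=0]$, and Taylor's theorem gives

$$
F_x(\hat q)\ge F_x(q)+\lambda(\hat q-q)-(\hat q-q)^2 .
$$

Since $\lambda\ge1/4$, the excess length is at most four times the sum of the overcoverage and $\mathbb E[(\hat q-q)^2\mid T_I=0]$. By Lemma 4 and (7), it is at most a constant times

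$$
\frac1N+\Big(\frac{\delta d}N\Big)^2+\frac1N\Big(\frac h\sigma\mathbb ED^2+\beta\Big).
$$

For $\sigma=\sqrt d+\delta d$, Lemma 5 gives $\mathbb ED^2\lesssim\sigma^2$. The theorem follows because $h\sigma/N=(d/N)^{4/3}(\delta+d^{-1/2})$, which also dominates $(\delta d/N)^2$. ∎

## Appendix C. Proof of the Lower Bound

In this appendix, $\pi\equiv1/2$, $Y(0)=0$, and all expectations are conditional on $T_I=0$. In the constructions we take $E_i=\mathcal L_i$, so exposures reveal nothing beyond the covariates and treatments.

Fix a valid procedure, and let $R$ be its largest excess length over $\mathcal B_\delta$. Write $\varphi(y)=\mathbf 1\{y\notin\Gamma_I\}$, and let $\mathrm{miss}(P)$ be its miscoverage under $P$.

### C.1 Consequences of short length

**Lemma 6.** *For $P\in\mathcal B_\delta$, put $\psi_P(y)=\varphi(y)-\mathbf 1\{y>q_P\}$. Then*

$$
\mathrm{miss}(P)\ge\alpha-2R,\qquad\mathbb E_P\int|\psi_P(y)|\,|y-q_P|\,dy\le4R,\qquad\mathbb E_P\Big(\int|\psi_P|\Big)^2\le16R .
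$$

*Proof.* We have $|\Gamma_I|-q_P=-\int\psi_P$, and $\psi_P\,(f_x-\lambda)\ge0$. Given the data, the missing outcome has density $f_{X_I}$. Hence

$$
\lambda\big(\mathbb E_P|\Gamma_I|-q_P\big)=\alpha-\mathrm{miss}(P)+\mathbb E_P\int|\psi_P|\,|f_{X_I}-\lambda| .\tag{10}
$$

Validity gives $\alpha-\mathrm{miss}(P)\ge0$. The first two claims follow from $\lambda\le2$ and $|f_x(y)-\lambda|\ge|y-q_P|/2$. The third follows because the integral of $|y-q_P|$ over a set of measure $m$ is at least $m^2/4$. ∎

*Proof of Proposition 1.* Condition on the covariates, the treatments and $I$. Put $n=|\mathcal I_1|$ and $H=|\mathcal H_I|$. The number of unaffected scores above $V_I$ is uniform on $\{0,\dots,n-H\}$. By (2), the miscoverage is at most

$$
\frac{(\alpha(n+1)-H)_+}{n+1-H}\le\alpha-\min\Big\{\alpha,\frac{(1-\alpha)H}{n+1}\Big\}\le\alpha-\frac{\alpha H}N .
$$

Now apply (10) with $\lambda\le2$. ∎

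### C.2 The parametric term

Let $P_0\in\mathcal B_0$ have i.i.d. outcomes with density $f(y)=3/2-y$. From now on, $F$ is its distribution function, $q$ is its oracle endpoint, $\psi=\psi_{P_0}$, and $\mathbb E_0=\mathbb E_{P_0}$. Fix a smooth function $s$, depending only on $\alpha$, that vanishes in a neighborhood of $q$ and satisfies

$$
\int_0^1s=0,\qquad|s|\le\tfrac14,\qquad|s'|\le\tfrac12,\qquad c_s:=\int_q^1s>0 .
$$

Consider i.i.d. outcomes with density $f+s/\sqrt N$. The likelihood ratio $L$ of the data with respect to $P_0$ satisfies $\mathbb E_0L^2\le(1+1/(4N))^N\le2$. Validity, Cauchy–Schwarz and Lemma 6 give

$$
\alpha\ge\alpha+\frac{c_s}{\sqrt N}+\mathbb E_0\Big[L\int\psi\,\big(f+s/\sqrt N\big)\Big]\ge\alpha+\frac{c_s}{\sqrt N}-C\sqrt R .
$$

Thus $R\gtrsim1/N$.

This proves Theorem 3 if $d\le N^{1/4}$ or if $N$ is bounded. Moreover, $\mathcal R$ is nondecreasing in $d$, and the claimed bound is of constant order when $d\asymp N$. We may therefore assume that $N^{1/4}\le d\le c_1N$ for a small constant $c_1$.

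### C.3 The network and the hidden outcomes

Let $K+1=\lceil4N/d\rceil$. The covariate consists of a group label, uniform on $\{0,\dots,K\}$, and an independent identifier, uniform on $\{1,\dots,N^5\}$. Units in group $0$ are *hubs*, and the others are *ordinary*.

An ordinary unit's neighborhood is the rest of its group. A hub's neighborhood is every other unit. If some group has more than $d/2$ members, all neighborhoods are instead empty. This rule satisfies Assumption 2.

By a Chernoff bound and a union bound, the probability of an oversized group or a repeated identifier is $O(N^{-3})$. We describe the mechanisms outside this event, and we identify units with their identifiers. The event changes each probability below by $O(N^{-3})=O(R)$, which we absorb into the terms $CR$.

We draw mechanisms at random, independently of the covariates and treatments. Since (1) holds for each mechanism, it also holds after averaging over the draw.

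For every $g\ge1$ and every set $A$ of identifiers, draw $\xi_g(A)$ independently from $f$. An ordinary unit in group $g$ whose treated peers form the set $A$ has $Y(1)=\xi_g(A)$. Let $A_g$ be the set of treated units in group $g$. Given the covariates and treatments, two facts follow.

- Every control in group $g$ has the same missing outcome $\xi_g:=\xi_g(A_g)$.
- A treated unit $j$ in group $g$ has outcome $\xi_g(A_g\setminus\{j\})$. These observed outcomes are i.i.d. from $f$ and independent of $(\xi_1,\dots,\xi_K)$.

A hub's exposure determines $A_1,\dots,A_K$. Its outcome may therefore depend on $\xi_1,\dots,\xi_K$, none of which depends on the treatments of hubs.

As part of the mechanism, we also choose a parity with a fair coin. A set of identifiers is *marked* if its size has that parity.

### C.4 The cube-root term

**The window.** Put $\eta=K^{-1/3}$ and

$$
J=F^{-1}\big([1-\alpha-\eta/2,\ 1-\alpha+\eta/2]\big).
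$$

This interval has probability $\eta$ under $f$ and contains $[q-\eta/3,q+\eta/3]$. Let $B\sim\mathrm{Binomial}(K-1,\eta)$, and let $m$ be a mode of $B$. Define

$$
t=\mathbf 1\big\{\#\{g:\xi_g\in J\}\le m\big\}-\Pr[B\le m-1],\qquad\gamma=\Pr[B=m].
$$

Then $|t|\le1$, and Chebyshev's inequality gives $\gamma\gtrsim(K\eta)^{-1/2}=\eta$. For every $g$,

$$
\mathbb E[t\mid\xi_g=y]=\gamma\,\mathbf 1\{y\notin J\},\qquad\mathbb Et=\gamma':=(1-\eta)\gamma.\tag{11}
$$

**Two laws for the hub outcomes.** For a finite set $A$ and a sign $b\in\{-1,1\}$, we define a law $Q_b$ on vectors $(Z_j)_{j\in A}$. First draw signs $(e_j)_{j\in A}$. Then draw the $Z_j$ independently with densities $f+e_js$. We run the argument once for each of two choices of the signs.

(i) The signs have probability mass function $2^{-|A|}\big(1+b\,\mathrm{sgn}\sum_je_j\big)$, with $\mathrm{sgn}\,0=0$.

(ii) The signs are i.i.d. with mean $b\delta$.

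In both cases, each $Z_j$ has density $f+b\,\theta_{|A|}s$ for some $\theta_{|A|}\in[0,1]$. In case (ii), $\theta_\ell=\delta$. In case (i), $\theta_\ell=\ell^{-1}\mathbb E|\sum_{j\le\ell}e_j|$ with fair signs. The second and fourth moments of this sum show that $\theta_\ell\ge(3\ell)^{-1/2}$. Write $\theta_*=(3d)^{-1/2}$ in case (i) and $\theta_*=\delta$ in case (ii).

Let $\bar{\mathbb E}$ refer to the following reference experiment. The sign $b$ is fair, the treated hub outcomes have law $Q_b$, and the treated ordinary outcomes are independent draws from $f$. We claim that

$$
\bar{\mathbb E}\int\varphi f\ge\alpha-CR,\qquad\bar{\mathbb E}\int_{J^c}|\psi|\le\frac{CR}\eta.\tag{12}
$$

In case (i), averaging over $b$ makes the signs fair and independent. The data then have the same law as under $P_0$, and (12) follows from Lemma 6.

In case (ii), the data given $b$ come from an interference-free mechanism $P_b$. Its hubs have density $f+b\delta s$ and its ordinary units have density $f$. For large $K$, its oracle endpoint $q_b$ lies in the neighborhood of $q$ on which $s$ vanishes, and

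$$
F(q_b)=1-\alpha+\frac{b\delta c_s}{K+1}.
$$

It follows that $P_b\in\mathcal B_\delta$ and $|q_b-q|\le\eta/6$. On $J^c$ we have $\psi=\psi_{P_b}$ and $|y-q_b|\ge\eta/6$, so Lemma 6 gives the second part of (12). For the first part, since $b$ is fair and independent of the identity of the test unit,

$$
\bar{\mathbb E}\int\varphi f=\frac{\mathrm{miss}(P_1)+\mathrm{miss}(P_{-1})}2-\delta\,\bar{\mathbb E}\Big[b\,\mathbf 1\{I\text{ is a hub}\}\int\psi s\Big].
$$

The support of $s$ is at a constant distance from $q_b$. Lemma 6 therefore bounds the last term by $CR$ in absolute value, which proves (12).

**The mechanism.** For each possible $(A_1,\dots,A_K)$, compute $t$. Then, independently for each marked set $A$, draw a sign $b^A$ and a number $\zeta^A$ with joint density

$$
\tfrac12\big(1+t\,b\,\mathbf 1\{\zeta\notin J\}\big)f(\zeta).\tag{13}
$$

Given these, draw $Z^A\sim Q_{b^A}$. For every value of $t$, the variable $\zeta^A$ has density $f$ and $b^A$ has mean $(1-\eta)t$.

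For a hub $i$, let $A$ be the set of treated hubs other than $i$, and set

$$
Y_i(1)=\begin{cases}\zeta^A,&A\text{ marked},\\ Z_i^{A\cup\{i\}},&A\text{ unmarked}.\end{cases}
$$

Once the random tables are drawn, every outcome is a fixed function of $(X_i,E_i)$. Assumption 3 therefore holds. We compute the miscoverage in two cases, each of probability $1/2$.

*Case 1: $A_0$ is marked.* The treated hubs display $Z^{A_0}$, and every control hub has missing outcome $\zeta^{A_0}$. Put $b=b^{A_0}$. Whether $I$ is ordinary or a hub, its missing outcome has density $f$, and (11) and (13) give

$$
\mathbb E[b\mid Y_I(1)=y]=\gamma'\,\mathbf 1\{y\notin J\}.
$$

Given $b$, the data are independent of the missing outcome and follow the reference experiment. By (12), the miscoverage is

$$
\bar{\mathbb E}\int\varphi f+\gamma'\,\bar{\mathbb E}\Big[b\int_{J^c}\varphi f\Big]\ge\alpha-CR-\frac{C\gamma R}\eta.\tag{14}
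$$

Here we replaced $\varphi$ by $\psi$ in the second term, which is allowed because $\bar{\mathbb E}b=0$.

*Case 2: $A_0$ is unmarked.* A treated hub $j$ displays $\zeta^{A_0\setminus\{j\}}$. These values are i.i.d. from $f$ given the ordinary tables. The data therefore have the same law as under $P_0$ and are independent of $(\xi_1,\dots,\xi_K)$. In particular, ordinary controls are missed with the same probability as under $P_0$.

A control hub $i$ has missing outcome $Z_i^{A_0\cup\{i\}}$. This outcome is independent of the data and has density $f+(1-\eta)\gamma'\theta_{|A_0|+1}s$. The miscoverage is thus

$$
\mathrm{miss}(P_0)+(1-\eta)\gamma'\,\mathbb E_0\Big[\mathbf 1\{I\text{ is a hub}\}\,\theta_{|A_0|+1}\Big(c_s+\int\psi s\Big)\Big]\ge\alpha-CR+\frac{c\gamma\theta_*}K.\tag{15}
$$

We used that $I$ is a hub with probability $1/(K+1)$, and that $\mathbb E_0\int|\psi s|\le CR$ by Lemma 6.

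Validity requires the average of the two miscoverages to be at most $\alpha$. By (14) and (15),

$$
\frac{\gamma\theta_*}K\lesssim R+\frac{\gamma R}\eta\lesssim\frac{\gamma R}\eta,
$$

where the last step uses $\gamma\gtrsim\eta$. Hence $R\gtrsim\theta_*K^{-4/3}$. Choices (i) and (ii) together give

$$
R\gtrsim(d/N)^{4/3}\big(\delta+d^{-1/2}\big).
$$

### C.5 The exponential term

Keep the ordinary outcomes of Appendix C.3. Let $\Xi$ be the event that $\xi_g\le q$ for every $g\ge1$. It has probability $(1-\alpha)^K$. We compare two ways of drawing the hub outcomes, independently across hubs.

In the first, every hub draws from $f$. The miscoverage is then $\mathrm{miss}(P_0)$, and the data are independent of $\Xi$. Conditionally on $\Xi$, the oracle interval misses only hubs, and all missing outcomes have bounded densities. By Lemma 6, the conditional miscoverage of the procedure is at most

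$$
\frac\alpha{K+1}+C\,\mathbb E_0\int|\psi|\le\frac\alpha{K+1}+C\sqrt R .
$$

In the second, a hub draws from $f$ conditioned on $(q,1]$ if $\Xi$ holds and the set of other treated hubs is marked. Otherwise it draws from $f$. The two constructions agree outside $\Xi$.

Given $\Xi$, the set $A_0$ is marked with probability $1/2$. In that case the data still have their $P_0$ law, while every control hub has its outcome above $q$. The miscoverage conditional on $\Xi$ is therefore at least $1/(2(K+1))-C\sqrt R$. Validity of the procedure under the second construction yields

$$
\alpha\ge\alpha-CR+(1-\alpha)^K\Big(\frac{1/2-\alpha}{K+1}-C\sqrt R\Big).
$$

Either $R\gtrsim K^{-2}$ or $R\gtrsim(1-\alpha)^K/K$. In both cases $R\ge c\,e^{-CN/d}$.

The bounds of Appendices C.2, C.4 and C.5 hold on the same design, so their average is also a lower bound on $R$. Except for choice (ii), they use the length of the procedure only under $P_0$. This proves Theorem 3. ∎
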